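# On Instance-Optimal No-Attack Accuracy in Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregators protect distributed learning against $f$ Byzantine workers among $n$, but they lose accuracy when nobody attacks. Existing lower bounds describe this loss on the worst input. We determine it on every input, under the standard notion of $(f,\kappa)$-robustness, for all $1\le f<n/2$ and $\kappa\ge f/(n-2f)$.

Our main result is an $(f,(1+\xi)\kappa)$-robust aggregator that, on every input, is at least as close to the mean as every $(f,\kappa)$-robust aggregator. It takes $2^{O(1/\xi)}\mathrm{poly}(n,d)$ real-arithmetic operations in dimension $d$. The slack $\xi$ cannot be removed in polynomial time unless P = NP, and the exponent cannot be $o(1/\xi)$ under Gap-ETH. The unavoidable loss is zero once the input has effective rank at least $f+f/(n\kappa)$, and this threshold is sharp.

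We then compare gradient descent using our aggregator with arbitrary robust learning methods. Suppose that the losses are smooth, bounded below and satisfy a gradient similarity condition with constant $B$, and that $\rho=B\sqrt{2\kappa}<1$. On each such problem, our limiting no-attack gradient norm is within a factor $(1+\rho)/(1-\rho)$ of that of every $(f,\kappa/(1+2\rho)^2)$-robust method, even one designed for that problem.

## 1. Introduction

In Byzantine-robust distributed learning (BRDL), the server replaces the average of the workers' vectors with a robust aggregator, such as Krum (Blanchard et al., 2017), the geometric median (Chen et al., 2017) or the trimmed mean (Yin et al., 2018). This choice is made before anyone knows whether an attack will occur, so attack-free runs also pay for it.

Yang et al. (2025) quantified this tension. Without attack, every aggregator that tolerates $f$ Byzantine workers has worst-case squared error at least $\frac{f}{n-f}$ times the variance of its input, and the trimmed mean attains this bound. Chen et al. (2025) extended the result, up to a constant factor, to any actual number of Byzantine workers up to $f$. Bareilles et al. (2026) bounded the worst-case robustness coefficient of multi-Krum.

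However, the worst case says little about a given training problem. In the most heterogeneous CIFAR-10 experiment of Yang et al. (2025), with $f=1$, averaging reaches 89.42% accuracy and multi-Krum reaches 88.05%. The worst-case-optimal trimmed mean reaches 50.13%. A worst-case bound cannot separate the loss that robustness forces from the loss that a particular rule adds. We therefore study the following question:

*On a given problem, how much no-attack accuracy must a robust method give up, and can one method give up only that much on every problem?*

Our contributions are as follows:

- We give an exact formula for the smallest no-attack error of an $(f,\kappa)$-robust aggregator on each input (Theorem 3.1).
- We construct an $(f,(1+\xi)\kappa)$-robust aggregator that never exceeds this error. It runs in polynomial time for each fixed $\xi>0$, and its dependence on $\xi$ is optimal under Gap-ETH (Theorems 3.2 and 3.5).
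- We find the sharp effective-rank threshold above which the tension disappears. It lies between $f$ and $f+1$ (Theorem 3.6).
- For smooth losses that are bounded below and satisfy a similarity condition with $B\sqrt{2\kappa}<1$, we prove near-matching bounds on the limiting gradient norm for each individual problem. The lower bound covers methods with memory, randomness and unlimited computation (Theorems 4.5 and 4.6). Without the similarity condition, we obtain the exact minimax error floor under every pointwise heterogeneity assumption (Corollary 4.7).

The closest input-dependent analysis we know is the centroid approximation of Cambus et al. (2025). It measures the error under attack against the spread of the subset means, and it does not seek the best no-attack error at a given robustness level. Intersecting one region for each possible honest set is a familiar idea in approximate agreement (Mendes et al., 2015; Cambus et al., 2026). Optimizing nominal performance under a worst-case constraint goes back to Hodges & Lehmann (1952).

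## 2. Preliminary

The goal is to minimize $F(w)=\frac1n\sum_{i=1}^nF_i(w)$ over $w\in\mathbb R^d$, where worker $i$ holds $F_i$. Byzantine-robust gradient descent (ByzGD) with learning rate $1/L$ performs
$$w_{t+1}=w_t-\tfrac1L\,\mathbf{Agg}(g_1,\dots,g_n),$$
where an honest worker sends $g_i=\nabla F_i(w_t)$.

Throughout, $1\le f<n/2$ and $m=n-f$. Let $\mathcal U$ be the family of $m$-element subsets of $[n]=\{1,\dots,n\}$. For an input $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ and a nonempty $S\subseteq[n]$, let
$$\bar x_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad \sigma_S^2(X)=\frac1{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$
We drop the subscript when $S=[n]$, and the argument $X$ when it is clear. We write $\mathbb B(c,t)$ for a closed Euclidean ball and $\Pi_C$ for the projection onto a closed convex set $C$.

**Definition 2.1** ($(f,\kappa)$-robustness; Allouah et al., 2023a). An aggregator is $(f,\kappa)$-robust if $\|\mathbf{Agg}(X)-\bar x_S\|^2\le\kappa\sigma_S^2$ for every $X$ and every $S\in\mathcal U$.

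Allouah et al. (2023a) showed that this requires $\kappa\ge\kappa_*:=\frac f{n-2f}$. **We assume $\kappa\ge\kappa_*$ throughout.**

**Definition 2.2** (unavoidable error). Let $\mathbb B_S=\mathbb B(\bar x_S,\sqrt\kappa\,\sigma_S)$. The safe set and the unavoidable error of $X$ are
$$K_\kappa(X)=\bigcap_{S\in\mathcal U}\mathbb B_S,\qquad D_\kappa(X)=\operatorname{dist}\big(\bar x,K_\kappa(X)\big).$$

The safe set is nonempty by an elementary argument (Lemma A.1).

## 3. Analysis of Aggregation Error

This section states the results for a single aggregation step and explains the main ideas. Complete proofs are in Appendix A.

### 3.1. Lower Bound for Every Input

An aggregator is $(f,\kappa)$-robust exactly when its output always lies in the safe set. Hence none has no-attack error below $D_\kappa(X)$, and the *exact projection* $X\mapsto\Pi_{K_\kappa(X)}(\bar x)$ attains this value on all inputs at once. The difficulty is to understand and compute a projection defined by $\binom nf$ constraints.

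For a probability distribution $\pi$ on $\mathcal U$, define
$$c_\pi(X)=\mathbb E_{S\sim\pi}\,\bar x_S,\qquad s_\pi^2(X)=\mathbb E_{S\sim\pi}\big[\kappa\sigma_S^2-\|\bar x_S-c_\pi(X)\|^2\big].$$

**Theorem 3.1** (Lower bound). *Each $s_\pi^2$ is nonnegative, and $s_\pi$ is a seminorm. Every $(f,\kappa)$-robust aggregator satisfies, for every $X$,*
$$\|\mathbf{Agg}(X)-\bar x\|\ \ge\ D_\kappa(X)=\max_\pi\big(\|\bar x-c_\pi(X)\|-s_\pi(X)\big)_+ .\tag{1}$$
*Moreover, for all $X$ and $X'$,*
$$|D_\kappa(X)-D_\kappa(X')|\le\sqrt{2\kappa}\,\sigma(X-X').\tag{2}$$

The lower bound of Yang et al. (2025) is the case where $\pi$ is concentrated on one set $S$ with $\sigma_S=0$.

### 3.2. Matching Upper Bound

We count real-arithmetic operations, and treat square roots and singular value decompositions as primitives of polynomial cost. Let $N_j\in\mathcal U$ index $m$ inputs nearest to $x_j$, as in nearest neighbour mixing (Allouah et al., 2023a). The subroutine Test is specified in Lemma 3.4.

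---

**Algorithm 1** Projected Averaging (PA)

**Input:** $X$, $f$, $\kappa$ and a slack $\xi\in(0,1]$. Set $\delta=\xi/8$.

1. Choose $N\in\{N_1,\dots,N_n\}$ with the smallest $\sigma_N$. Set $c=\bar x_N$ and $b=\sqrt\kappa\,\sigma_N$. If $b=0$, output $c$ and stop.
2. For $l=0,1,\dots,\lceil2/\delta\rceil$:
   - Set $t=(\|\bar x-c\|-b)_++l\delta b$ and $z=\Pi_{\mathbb B(\bar x,t)}(c)$.
   - Repeat $\lceil2/\delta^2\rceil$ times:
     - If Test$(z)$ accepts, output $\Pi_{\mathbb B(z,\delta b)}(\bar x)$ and stop.
     - Otherwise it returns a set $S$. Update $z\leftarrow\Pi_{\mathbb B(\bar x,t)}(\Pi_{\mathbb B_S}(z))$.

---

**Theorem 3.2** (Instance optimality). *PA is deterministic and $(f,(1+\xi)\kappa)$-robust. For every input $X$,*
$$\|\mathrm{PA}(X)-\bar x\|\le D_\kappa(X).$$
*It uses $2^{O(1/\xi)}\mathrm{poly}(n,d)$ operations, with constants independent of $f$ and $\kappa$.*

In particular, PA returns exactly the mean whenever any $(f,\kappa)$-robust aggregator does. If some such aggregator reproduces a training run of plain averaging, then PA reproduces it too. This holds for any optimizer, including stochastic and momentum methods.

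The proof rests on two lemmas. The first approximates all subset means by a short list. Each mean must be approximated at its own scale $\sigma_S$, although these scales can differ by arbitrarily large factors.

**Lemma 3.3.** *In $2^{O(1/\delta)}\mathrm{poly}(n,d)$ operations one can compute a list $P\subset\mathbb R^d$ such that every $S\in\mathcal U$ has a point $p\in P$ with $\|p-\bar x_S\|^2\le\delta\frac fm\sigma_S^2$.*

To prove it, we clip the input at a guessed scale. The subset means at that scale then lie near an affine subspace of dimension $O(1/\delta)$, which we discretize. Once a subset mean is approximately known, a violated constraint can be found by sorting.

**Lemma 3.4.** *There is a procedure Test$(z)$, using $2^{O(1/\delta)}\mathrm{poly}(n,d)$ operations, that either returns $S\in\mathcal U$ with $\|z-\bar x_S\|>(1+\delta)\sqrt\kappa\,\sigma_S$, or accepts. If it accepts, then $z\in K_{(1+\delta)^3\kappa}(X)$.*

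We borrow three general techniques: guessing a centroid (Inaba et al., 1994), enumerating over a low-rank approximation (Frieze & Kannan, 1999), and projecting onto violated constraints (Motzkin & Schoenberg, 1954).

### 3.3. Tightness of the Running Time

The next theorem concerns ordinary deterministic algorithms on rational inputs, with $\xi$ part of the input. Gap-ETH is stated in Appendix A.6.

**Theorem 3.5.** *Let $f=n/4$ and $\kappa=1$. Consider an $(f,(1+\xi)\kappa)$-robust aggregator that returns $\bar x$ whenever $D_\kappa(X)=0$. For $\xi=0$, it cannot run in polynomial time unless P = NP. Under Gap-ETH, no scheme of such aggregators runs in time $2^{o(1/\xi)}$ times a polynomial in the input length.*

The theorem applies to every aggregator with this robustness whose error is within any finite factor of $D_\kappa$.

### 3.4. Conditions for Zero Error

We next ask:

*Under what conditions does robustness cost nothing?*

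Let $\lambda(X)$ be the largest eigenvalue of $\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. When $\sigma>0$, the *effective rank* of $X$ is $r(X)=\sigma^2/\lambda$. Put
$$r_\kappa=f+\frac f{n\kappa}\in(f,f+1).$$

**Theorem 3.6** (Sharp threshold). *For every $X$ with $\sigma>0$,*
$$D_\kappa^2(X)\le\frac f{n-f}\cdot\frac{\sigma^2}{r(X)},\qquad\text{and}\qquad D_\kappa(X)=0\ \text{ if }\ r(X)\ge r_\kappa .$$
*Suppose that $d\ge f+1$. For each $r\in[1,f]$, some input of effective rank $r$ attains the first bound. For each $r\in[1,r_\kappa)$, some input of effective rank $r$ has $D_\kappa>0$.*

Thus effective rank $f+1$ removes the tension even at the strongest robustness level $\kappa_*$. This is typical when the heterogeneity has many independent components, however skewed each component is.

**Corollary 3.7.** *Split the coordinates of an input with $\sigma>0$ into blocks, each contributing at most $q\sigma^2$ to $\sigma^2$. Permute the workers uniformly and independently within each block. With probability at least $1-n\exp\big(-\frac1{14(f+1)q}\big)$, the resulting input has $D_{\kappa_*}=0$.*

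### 3.5. More Discussion

#### 3.5.1. About Specific Aggregators

Take one coordinate for each $f$-element set $J\subset[n]$, and let $[x_i]_J=\mathbf 1\{i\in J\}$. By symmetry, $r(X)=n-1\ge f+1$, so PA returns the mean.

Each coordinate has $m$ zeros, so any robust scalar rule applied coordinate-wise returns $0$. Such a rule pays the full worst-case error on an input where no error is necessary. Table 1 gives the comparison; its middle entry follows from (9).

*Table 1. No-attack error on the symmetric input.*

| Aggregator | Coordinate-wise trimmed mean or median | Average of any $m$ inputs | PA |
|---|---|---|---|
| Squared error divided by $\sigma^2$ | $\frac f{n-f}$ | $\frac f{(n-f)(n-1)}$ | $0$ |

#### 3.5.2. About a Cheaper Variant

The constant in the exponent of Theorem 3.2 is large. If a constant-factor loss in robustness is acceptable, one can stop after Step 1 and output $\Pi_{\mathbb B(c,b)}(\bar x)$, at a cost of $O(n^2d)$. This resembles the limited translation rules of Efron & Morris (1971).

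Since $K_\kappa\subseteq\mathbb B(c,b)$, the error is still at most $D_\kappa(X)$. The output is within $2b$ of a point of $K_\kappa$, and $b\le\sqrt{2\kappa}\,\sigma_S$ for all $S\in\mathcal U$ by (8). The rule is therefore robust with coefficient $(1+2\sqrt2)^2\kappa<15\kappa$.

## 4. Convergence

An optimal aggregator need not give an optimal learning method. Another method could use history, query other points, or be tailored to the problem. We now bound what such methods can gain.

Let $X(w)=(\nabla F_1(w),\dots,\nabla F_n(w))$, $F_S=\frac1m\sum_{i\in S}F_i$, $F^*=\inf F$ and $\Delta_0=F(w_0)-F^*$.

**Assumption 4.1** (Smooth, bounded losses). Each honest $F_i$ is $L$-smooth and bounded below.

**Assumption 4.2** (Gradient similarity). $F$ has a stationary point $w^*$, and for all $w,w'$,
$$\sigma\big(X(w)-X(w')\big)\le B\,\|\nabla F(w)-\nabla F(w')\|.$$

**Assumption 4.3** (PL condition). For some $\mu\in(0,L]$ and all $w$, $2\mu(F(w)-F^*)\le\|\nabla F(w)\|^2$.

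Assumption 4.2 places no bound on the heterogeneity at $w^*$. Its inequality holds in the following cases:

- Every $F_i-F$ is affine, with $B=0$. This includes the hard instance of Yang et al. (2025).
- $F$ is $\mu$-strongly convex and every $\nabla(F_i-F)$ is $\tau$-Lipschitz, with $B=\tau/\mu$.
- $F$ is $\mu$-strongly convex and every $F_i$ is convex and $L$-smooth, with $B^2=L/\mu-1$ by co-coercivity.

A *method* is any server strategy that outputs a model $\hat w_T$ after $T$ rounds. It may be randomized, make arbitrary queries and use unlimited computation.

**Definition 4.4** (robust method). A method is $(f,\kappa)$-robust if the following holds for every honest set $S\in\mathcal U$ and every behaviour of the other workers. Whenever the honest losses satisfy Assumption 4.1 and
$$\sigma_S^2(X(w))\le G_S^2+B_S^2\|\nabla F_S(w)\|^2\quad\text{for all }w,$$
with $\kappa B_S^2<1$, the method achieves
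$$\limsup_{T\to\infty}\mathbb E\|\nabla F_S(\hat w_T)\|^2\le\frac{\kappa G_S^2}{1-\kappa B_S^2}.$$

This is the standard guarantee of ByzGD with an $(f,\kappa)$-robust aggregator (Allouah et al., 2023b), where $\hat w_T$ is a uniformly random iterate. It must hold for every valid pair $(G_S,B_S)$. A method that promises it only for one heterogeneity bound supplied in advance is outside our comparison.

Under Assumption 4.2, write $D_*=D_\kappa(X(w^*))$ and $\rho=B\sqrt{2\kappa}$.

**Theorem 4.5** (Lower bound). *Fix any problem satisfying Assumptions 4.1 and 4.2 with $\rho<1$. Without attack, every $(f,\kappa/(1+2\rho)^2)$-robust method satisfies*
$$\liminf_{T\to\infty}\mathbb E\|\nabla F(\hat w_T)\|^2\ge\frac{D_*^2}{(1+\rho)^2}.$$

The proof starts from the usual indistinguishability argument (Karimireddy et al., 2022): an attack-free run is also a run in which any $f$ workers are Byzantine. We apply it to all honest sets at once, and combine the resulting inequalities using the maximizing distribution in (1).

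**Theorem 4.6** (Upper bound). *ByzGD with PA is an $(f,(1+\xi)\kappa)$-robust method. Without attack, under Assumptions 4.1 and 4.2 with $\rho<1$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac{2L\Delta_0}{(1-\rho)T}+\frac{D_*^2}{(1-\rho)^2}.$$
*If Assumption 4.3 also holds, then*
$$F(w_T)-F^*\le\Big(1-\frac{(1-\rho)\mu}L\Big)^T\Delta_0+\frac{D_*^2}{2\mu(1-\rho)^2}.$$

The two bounds on the limiting root-mean-square gradient norm differ by the factor $(1+\rho)/(1-\rho)$, with no additive term. In particular, if any method covered by Theorem 4.5 drives the mean-square gradient to zero on a problem, so does ByzGD with PA. When $B=0$, the bounds coincide.

Without Assumption 4.2, we still obtain the exact minimax floor under every pointwise heterogeneity assumption.

**Corollary 4.7.** *Let $\mathcal X$ be any nonempty set of mean-zero inputs, and let $D=\sup_{X\in\mathcal X}D_\kappa(X)$. Consider the problems satisfying Assumption 4.1 and $(\nabla F_i(w)-\nabla F(w))_{i\in[n]}\in\mathcal X$ for all $w$. Among $(f,\kappa)$-robust methods, the optimal worst-case no-attack limit of $\mathbb E\|\nabla F(\hat w_T)\|^2$ is $D^2$. On the subclass satisfying Assumption 4.3, the optimal limiting loss gap is $D^2/(2\mu)$.*

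*ByzGD with the exact projection attains both values. ByzGD with PA does not exceed them, and has robustness coefficient $(1+\xi)\kappa$. Neither needs to know $\mathcal X$.*

Taking $\mathcal X=\{\sigma\le G\}$ recovers the floor $\frac f{n-f}G^2$ of Yang et al. (2025), now for all robust methods. If $d\ge f+1$, adding the condition $r(X)\ge r$ divides the floor by $r$ for $r\in[1,f]$. For $r\ge r_\kappa$, the floor is zero.

## 5. Conclusion

The no-attack price of $(f,\kappa)$-robustness on an input $X$ is $D_\kappa(X)$. One aggregator pays no more than this on every input, in polynomial time for any fixed slack in robustness. The price vanishes once the effective rank reaches $f+1$.

Our problem-by-problem optimality for learning concerns the gradient norm and needs Assumption 4.2 with $\rho<1$. For general non-convex problems we prove minimax optimality only. We have run no experiments, and the size of $D_\kappa$ in deep-network training remains to be measured.

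## A. Proof Details

### A.1. Two Basic Lemmas

For $\emptyset\ne C\subsetneq S\subseteq[n]$, splitting the variance within and between groups gives
$$\sigma_S^2=\frac{|C|}{|S|}\sigma_C^2+\frac{|S\setminus C|}{|S|}\sigma_{S\setminus C}^2+\frac{|C|}{|S\setminus C|}\|\bar x_C-\bar x_S\|^2.\tag{3}$$

**Lemma A.1.** *$K_\kappa(X)\ne\emptyset$ for every $X$.*

*Proof.* First let $d=1$. For distinct $S,S'\in\mathcal U$, the set $C=S\cap S'$ has $|C|\ge n-2f$ and $|S\setminus C|\le f$. By (3), $\bar x_C\in\mathbb B_S$, and likewise $\bar x_C\in\mathbb B_{S'}$. Finitely many pairwise intersecting intervals have a common point.

For general $d$, choose such a point in each coordinate and add the squared inequalities. $\square$

**Lemma A.2.** *For any jointly distributed input $X$ and set $S\in\mathcal U$,*
$$\big(\mathbb E\|\bar x-\bar x_S\|^2\big)^{1/2}+\big(\kappa\,\mathbb E\sigma_S^2\big)^{1/2}\le\big(2\kappa\,\mathbb E\sigma^2\big)^{1/2}.$$

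*Proof.* By (3), $\sigma^2\ge\frac mf\|\bar x-\bar x_S\|^2+\frac mn\sigma_S^2$. Take expectations and apply Cauchy–Schwarz. The left side of the claim is then at most $\big(\frac{f+\kappa n}m\,\mathbb E\sigma^2\big)^{1/2}$. Finally, $f\le\kappa(n-2f)$ gives $f+\kappa n\le2\kappa m$. $\square$

### A.2. Proof of Theorem 3.1

The inequality in (1) holds because $\mathbf{Agg}(X)\in K_\kappa(X)$. For every $z$,
$$\mathbb E_{S\sim\pi}\big[\|z-\bar x_S\|^2-\kappa\sigma_S^2\big]=\|z-c_\pi\|^2-s_\pi^2.\tag{4}$$
For $z\in K_\kappa(X)$ the left side is nonpositive. Hence $s_\pi^2\ge0$ by Lemma A.1, and $K_\kappa(X)\subseteq\mathbb B(c_\pi,s_\pi)$. As $s_\pi^2$ is a nonnegative quadratic form in $X$, its square root is a seminorm.

Let $t$ be the maximum in (1). The inclusion above gives $D_\kappa\ge t$. Conversely, every ball $\mathbb B(c_\pi,s_\pi)$ meets $\mathbb B(\bar x,t)$. The left side of (4) is continuous, convex in $z$ and linear in $\pi$, so the minimax theorem gives
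$$\min_{z\in\mathbb B(\bar x,t)}\max_{S\in\mathcal U}\big[\|z-\bar x_S\|^2-\kappa\sigma_S^2\big]=\max_\pi\min_{z\in\mathbb B(\bar x,t)}\big[\|z-c_\pi\|^2-s_\pi^2\big]\le0.$$
Thus $D_\kappa\le t$.

The function $a_\pi(X)=\|\bar x-c_\pi(X)\|$ is also a seminorm, and
$$a_\pi^2\le\mathbb E_{S\sim\pi}\|\bar x-\bar x_S\|^2,\qquad s_\pi^2\le\kappa\,\mathbb E_{S\sim\pi}\sigma_S^2.\tag{5}$$
With $W=X-X'$, equations (1) and (5) and Lemma A.2 give
$$|D_\kappa(X)-D_\kappa(X')|\le\max_\pi[a_\pi(W)+s_\pi(W)]\le\sqrt{2\kappa}\,\sigma(W).\qquad\square$$

### A.3. Proof of Lemma 3.3

**Construction.** Let $k=\lceil64/\delta\rceil$, and put $x_1,\dots,x_n$ in $P$. For each $j\in[n]$, write $y_i=x_i-x_j$. Consider every $R>0$ of the form $R^2=2^h\|y_l\|^2$, with $l\in[n]$ and an integer $0\le h\le\lceil\log_2n\rceil$.

For each pair $(j,R)$, set
$$\gamma_i=\max\{1,\sqrt f\,\|y_i\|/R\},\qquad Y=(y_1/\gamma_1,\dots,y_n/\gamma_n),\qquad M=R\sqrt{8f}.$$
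Let $Y=\sum_\ell\nu_\ell u_\ell v_\ell^\top$ be a singular value decomposition with nonincreasing $\nu_\ell$, padded with zero terms if needed. Add to $P$ all points
$$\bar x_{N_j}+\frac M{km}\sum_{\ell=1}^kq_\ell u_\ell,\qquad q\in\mathbb Z^k,\quad\|q\|_1\le k.\tag{6}$$
There are $O(n^2\log n)$ pairs $(j,R)$ and at most $2^k\binom{2k}k\le8^k$ vectors $q$. This gives the stated cost.

**Choice of the pair.** Fix $S\in\mathcal U$. If $\sigma_S=0$, then $\bar x_S$ is an input vector and belongs to $P$. Otherwise, choose $j\in S$ with $\|x_j-\bar x_S\|\le\sigma_S$. Then
$$\sum_{i\in N_j}\|y_i\|^2\le R_S^2:=\sum_{i\in S}\|y_i\|^2\le2m\sigma_S^2.\tag{7}$$
The positive number $R_S^2$ lies between $\max_{i\in S}\|y_i\|^2$ and $m$ times that value. So one of our scales satisfies $R_S^2\le R^2\le2R_S^2\le4m\sigma_S^2$. Fix it.

**Approximation.** Every column of $Y$ has squared norm at most $R^2/f$. Summing separately over $S$ and its complement gives $\|Y\|_F^2\le2R^2$.

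Let $\alpha_i=\gamma_i(\mathbf 1\{i\in S\}-\mathbf 1\{i\in N_j\})$. Then $m(\bar x_S-\bar x_{N_j})=Y\alpha$. Since $|S\triangle N_j|\le2f$, (7) gives
$$\|\alpha\|^2\le\sum_{i\in S\triangle N_j}\Big(1+\frac{f\|y_i\|^2}{R^2}\Big)\le4f.$$
Hence $\|Y\|_F\|\alpha\|\le M$. Write $Y\alpha=\sum_\ell\beta_\ell u_\ell$ with $\beta_\ell=\nu_\ell\langle v_\ell,\alpha\rangle$. Cauchy–Schwarz and $\nu_{k+1}^2\le\|Y\|_F^2/k$ yield
$$\sum_\ell|\beta_\ell|\le M,\qquad\sum_{\ell>k}\beta_\ell^2\le M^2/k.$$

For $\ell\le k$, let $q_\ell$ be $k\beta_\ell/M$ rounded toward zero. Then $\|q\|_1\le k$ and $\sum_{\ell\le k}(\beta_\ell-Mq_\ell/k)^2\le M^2/k$. The corresponding point $p$ in (6) satisfies
$$\|p-\bar x_S\|^2\le\frac{2M^2}{km^2}=\frac{16fR^2}{km^2}\le\frac{64}k\cdot\frac fm\sigma_S^2\le\delta\frac fm\sigma_S^2.\qquad\square$$

### A.4. Proof of Lemma 3.4

Let $\kappa_1=(1+\delta)^2\kappa$. For $p\in P$, define the scores
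$$e_i(p)=(1+\kappa_1)\big(2\langle p-z,x_i-z\rangle-\|p-z\|^2\big)-\kappa_1\|x_i-z\|^2.$$
Expanding the squares shows that, for every $S\in\mathcal U$,
$$\frac1m\sum_{i\in S}e_i(p)=\|z-\bar x_S\|^2-\kappa_1\sigma_S^2-(1+\kappa_1)\|p-\bar x_S\|^2.$$

For each $p\in P$, Test adds the $m$ largest scores. If some sum is positive, it returns the corresponding index set. Otherwise it accepts. By the identity, a returned set has $\|z-\bar x_S\|^2>\kappa_1\sigma_S^2$, as required.

Suppose that Test accepts. Given $S$, take $p$ from Lemma 3.3. The left side of the identity is nonpositive, so
$$\|z-\bar x_S\|^2\le\Big(\kappa_1+(1+\kappa_1)\delta\frac fm\Big)\sigma_S^2\le(1+\delta)\kappa_1\sigma_S^2.$$
The last step uses $(1+\kappa_1)f/m\le\kappa_1$, which is equivalent to $\kappa_1\ge\kappa_*$. $\square$

### A.5. Proof of Theorem 3.2

Write $D=D_\kappa(X)$. For any $S\in\mathcal U$, choose $j\in S$ with $\|x_j-\bar x_S\|\le\sigma_S$. Inequality (7), which also holds when $\sigma_S=0$, gives $\sigma_N^2\le\sigma_{N_j}^2\le2\sigma_S^2$. Thus
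$$b\le\sqrt{2\kappa}\,\sigma_S\quad\text{for all }S\in\mathcal U.\tag{8}$$
Also, $\emptyset\ne K_\kappa\subseteq\mathbb B_N=\mathbb B(c,b)$. If $b=0$, then $K_\kappa=\{c\}$ and the output is correct. Assume $b>0$.

**Termination.** With $t_0=(\|\bar x-c\|-b)_+$, we have $t_0\le D\le t_0+2b$. Hence Step 2 includes a value $t\in[D,D+\delta b)$. Suppose that the algorithm reaches it.

The point $z^*=\Pi_{K_\kappa}(\bar x)$ lies in $\mathbb B(\bar x,t)$ and in every $\mathbb B_S$. For a closed convex set $C$ containing $z^*$,
$$\|\Pi_C(z)-z^*\|^2\le\|z-z^*\|^2-\operatorname{dist}(z,C)^2.$$
In particular, the initial point has $\|z-z^*\|\le\|c-z^*\|\le b$.

When Test returns $S$, Lemma 3.4 and (8) give $\operatorname{dist}(z,\mathbb B_S)>\delta\sqrt\kappa\,\sigma_S\ge\delta b/\sqrt2$. Each update therefore reduces $\|z-z^*\|^2$ by more than $\delta^2b^2/2$. This cannot happen $\lceil2/\delta^2\rceil$ times. So Test accepts at this value of $t$ or an earlier one, after $O(\delta^{-3})$ calls in total.

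**Accuracy.** The accepted point has $\|z-\bar x\|\le t<D+\delta b$. The distance from the output to $\bar x$ is $(\|z-\bar x\|-\delta b)_+\le D$.

**Robustness.** By Lemma 3.4 and (8), for every $S\in\mathcal U$,
$$\|\mathrm{PA}(X)-\bar x_S\|\le\big((1+\delta)^{3/2}+\sqrt2\,\delta\big)\sqrt\kappa\,\sigma_S\le(1+3\delta)\sqrt\kappa\,\sigma_S.$$
Here we used $\delta\le1/8$, which also gives $(1+3\delta)^2\le1+8\delta=1+\xi$. $\square$

### A.6. Proof of Theorem 3.5

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constant gap, no $2^{o(N)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates that fraction of the clauses.

We use the following standard consequence of the linear-size reductions of Papadimitriou & Yannakakis (1991).

> There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1)$ with this property. Given a multigraph $H$ with $k$ vertices and maximum degree at most $\Delta$, and an integer $0\le c_0\le|E(H)|$, distinguishing $\mathrm{maxcut}(H)\le c_0$ from $\mathrm{maxcut}(H)\ge c_0+\gamma k$ is NP-hard (by the PCP theorem), and is impossible in time $2^{o(k)}$ under Gap-ETH.

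**Construction.** Take two copies of $H$, and join the two copies of each vertex $v$ by $\Delta-\deg v$ parallel edges. The resulting multigraph $H'$ is $\Delta$-regular. If $E_0$ edges were added, then $\mathrm{maxcut}(H')=2\,\mathrm{maxcut}(H)+E_0$. This value is attained by cutting the two copies oppositely, which leaves $k$ vertices on each side. Put $c_1=2c_0+E_0\le\Delta k$.

Set $f=k+1$, $M=2f+1$ and $\theta=3f/2$. The input has three kinds of workers.

- Each of the $2k$ vertices of $H'$ holds its signed incidence vector, for a fixed orientation of the edges. These vectors have squared norm $\Delta$ and sum to zero. Their sum over a vertex set $V$ has squared norm $\mathrm{cut}(V)$.
- Each of $M$ background workers holds $-u$.
- One heavy worker holds $Mu$.

Here $u$ is supported on new coordinates and satisfies
$$\|u\|^2M(M-\theta)=\theta\Delta k-c_1>0.$$
Thus $\|u\|^2=p/q$ for positive integers $p,q$ bounded by a polynomial in $k$. We take $u$ to have $pq$ entries equal to $1/q$. The input is rational and has polynomial length, with $n=4f$, $m=3f$ and $\bar x=0$.

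For $S\in\mathcal U$, define
$$\Phi(S)=\Big\|\sum_{i\in S}x_i\Big\|^2-\theta\sum_{i\in S}\|x_i\|^2=\frac{m^2}2\big(\|\bar x_S\|^2-\sigma_S^2\big).$$
Suppose that $S$ contains the vertex set $V$ and $j$ background workers.

If $S$ contains the heavy worker, then $\Phi(S)\le0$, because $(M-j)^2\le\theta M^2$ and $\mathrm{cut}(V)\le\theta\Delta|V|$.

Otherwise $|V|=m-j\ge k$. Since $j(j-\theta)\le M(M-\theta)$ for $0\le j\le M$,
$$\Phi(S)=\|u\|^2j(j-\theta)+\mathrm{cut}(V)-\theta\Delta|V|\le\mathrm{cut}(V)-c_1,$$
with equality when $j=M$, that is, when $|V|=k$.

**Small maximum cut.** If $\mathrm{maxcut}(H)\le c_0$, then $\Phi(S)\le0$ for all $S$. Hence $D_1(X)=0$ and the aggregator must output $0$.

**Large maximum cut.** If $\mathrm{maxcut}(H)\ge c_0+\gamma k$, let $S$ consist of the background workers and one $k$-vertex side of a maximum cut of $H'$. Then $\Phi(S)\ge2\gamma k$. Since $M/(M-\theta)\le4$,
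$$m^2\sigma_S^2<m^2\|\bar x_S\|^2=M^2\|u\|^2+\mathrm{cut}(V)\le4\theta\Delta k+\Delta k\le7f\Delta k.$$
For $0\le\xi\le\gamma/(2f\Delta)$, it follows that
$$m^2(\|\bar x_S\|^2-\sigma_S^2)\ge4\gamma k>\xi m^2\sigma_S^2.$$
So an $(f,1+\xi)$-robust aggregator cannot output $0$.

Checking whether the output is zero therefore decides the gap problem. Taking $\xi=0$ proves the first claim, and taking $\xi=\Theta(1/k)$ proves the second. $\square$

### A.7. Proof of Theorem 3.6

Let $Y=n^{-1/2}(x_1-\bar x,\dots,x_n-\bar x)$. Then $\|Y\|_{\mathrm{op}}^2=\lambda$ and $\|Y\|_F^2=\sigma^2$.

Fix $S\in\mathcal U$. The space of zero-sum vectors in $\mathbb R^n$ is the orthogonal sum of three subspaces:

- the zero-sum vectors supported on $S$, denoted $U_S$;
- the zero-sum vectors supported on $S^c$, denoted $U_{S^c}$, of dimension $f-1$;
- the span of the unit vector $v_S=\sqrt{nm/f}\,(\mathbf 1_S/m-\mathbf 1/n)$.

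Direct computation gives
$$\|Yv_S\|^2=\frac mf\|\bar x-\bar x_S\|^2,\qquad\|Y\Pi_{U_S}\|_F^2=\frac mn\sigma_S^2.\tag{9}$$
Hence $\|\bar x-\bar x_S\|^2\le\frac fm\lambda$. By (1), $D_\kappa\le\max_S\|\bar x-\bar x_S\|$, which proves the first bound.

If $D_\kappa>0$, some $S$ has $\kappa\sigma_S^2<\|\bar x-\bar x_S\|^2\le\frac fm\lambda$. Summing over the three subspaces,
$$\sigma^2\le\frac mn\sigma_S^2+(f-1)\lambda+\lambda<\Big(\frac f{n\kappa}+f\Big)\lambda.$$
Thus $r(X)<r_\kappa$.

For sharpness, fix $S$ and $r\in[1,r_\kappa)$. Choose $Y$ of rank at most $f+1$ with the following right singular vectors and squared singular values:

- $v_S$, with value $1$;
- an orthonormal basis of $U_{S^c}$, with values in $[0,1]$ summing to $\min\{r,f\}-1$;
- one unit vector of $U_S$, with value $(r-f)_+<f/(n\kappa)<1$.

The input $X=\sqrt n\,Y$ has mean zero, $\lambda=1$ and $\sigma^2=r$. By (9),
$$\kappa\sigma_S^2=\frac{\kappa n}m(r-f)_+<\frac fm=\|\bar x-\bar x_S\|^2,$$
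so $D_\kappa>0$. If $r\le f$, then $\sigma_S=0$. In that case $K_\kappa=\{\bar x_S\}$ and $D_\kappa^2=f/m$. $\square$

### A.8. Proof of Corollary 3.7

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $Q$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. For $t=u\|\mathbb EQ\|$ with $u\ge1$,
$$\Pr(\|Q\|\ge t)\le n\exp\Big(-\frac tR\big(\ln u-1+1/u\big)\Big).$$

Apply this to $Q=Y^\top Y$, with $Y$ as in Appendix A.7 and one summand for each block. We may take $R=q\sigma^2$, and symmetry gives $\|\mathbb EQ\|=\sigma^2/(n-1)$.

Let $t=\sigma^2/r_{\kappa_*}$. Since $f\le(n-1)/2$ and $n\ge3$,
$$r_{\kappa_*}=1+f\Big(1-\frac2n\Big)\le\frac{n^2-n+2}{2n}\le\frac23(n-1).$$
Hence $u\ge3/2$ and $\ln u-1+1/u>1/14$. Also $t/R\ge1/((f+1)q)$. When $\|Q\|<t$, the effective rank exceeds $r_{\kappa_*}$, and Theorem 3.6 applies. $\square$

### A.9. Proof of Theorem 4.5

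We use the following consequence of the convexity of the square:
$$(a+\beta y)^2\le\frac{a^2}{1-\beta}+\beta y^2\qquad(0\le\beta<1).\tag{10}$$
For a scalar or vector function $h$ of $w$, write $\|h\|_T=(\mathbb E\|h(\hat w_T)\|^2)^{1/2}$. The expectation refers to the attack-free run.

**Step 1: similarity passes to each honest set.** Fix $S\in\mathcal U$ and two points $w,w'$. Let $W=X(w)-X(w')$, and let $\bar W$ and $\bar W_S$ be its column means over $[n]$ and $S$. By Lemma A.2 and Assumption 4.2,
$$\|\bar W-\bar W_S\|+\sqrt\kappa\,\sigma_S(W)\le\rho\|\bar W\|\le\rho\|\bar W_S\|+\rho\|\bar W-\bar W_S\|.$$
As $\rho<1$, we get $\sqrt\kappa\,\sigma_S(W)\le\rho\|\nabla F_S(w)-\nabla F_S(w')\|$. Define
$$H_S=\inf_{w'}\big[\sqrt\kappa\,\sigma_S(X(w'))+\rho\|\nabla F_S(w')\|\big].$$
The triangle inequality for $\sigma_S$ now gives
$$\sqrt\kappa\,\sigma_S(X(w))\le H_S+\rho\|\nabla F_S(w)\|\quad\text{for all }w.\tag{11}$$

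**Step 2: apply robustness.** Put $\kappa'=\kappa/(1+2\rho)^2$, $H'=H_S/(1+2\rho)$ and $\rho'=\rho/(1+2\rho)$. By (10) and (11),
$$\kappa'\sigma_S^2(X(w))\le\frac{H'^2}{1-\rho'}+\rho'\|\nabla F_S(w)\|^2.$$
The attack-free run is also a run with honest set $S$ in which the Byzantine workers follow the protocol. Definition 4.4 therefore yields
$$\limsup_{T\to\infty}\|\nabla F_S\|_T\le\frac{H'}{1-\rho'}=\frac{H_S}{1+\rho}.$$
In particular, $\|\nabla F_S\|_T$ is bounded for large $T$, and by (11) so is $\|\sigma_S(X)\|_T$.

By the definition of $H_S$, we also have $H_S\le\sqrt\kappa\,\|\sigma_S(X)\|_T+\rho\|\nabla F_S\|_T$. Combining these bounds,
$$\|\nabla F_S\|_T\le\sqrt\kappa\,\|\sigma_S(X)\|_T+o(1).\tag{12}$$

**Step 3: combine the honest sets.** We may assume $D_*>0$. Let $X^*=X(w^*)$, whose mean is zero. By (1), some $\pi$ satisfies $D_*=\|c_\pi(X^*)\|-s_\pi(X^*)$.

Square (12) and average over $S\sim\pi$. Identity (4) with $z=0$ gives
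$$\|c_\pi(X)\|_T\le\|s_\pi(X)\|_T+o(1).$$
Now let $W(w)=X(w)-X^*$, whose mean is $\nabla F(w)$. Since $c_\pi$ is linear and $s_\pi$ is a seminorm,
$$\|c_\pi(X^*)\|\le\|c_\pi(X)\|_T+\|\nabla F\|_T+\|a_\pi(W)\|_T,$$
$$\|s_\pi(X)\|_T\le s_\pi(X^*)+\|s_\pi(W)\|_T.$$
Therefore
$$D_*\le\|\nabla F\|_T+\|a_\pi(W)\|_T+\|s_\pi(W)\|_T+o(1).$$

Finally, use (5) and apply Lemma A.2 to $W(\hat w_T)$, with $S\sim\pi$ drawn independently. Together with Assumption 4.2, this gives
$$\|a_\pi(W)\|_T+\|s_\pi(W)\|_T\le\sqrt{2\kappa}\,\|\sigma(W)\|_T\le\rho\|\nabla F\|_T.$$
Hence $D_*\le(1+\rho)\|\nabla F\|_T+o(1)$. $\square$

### A.10. Proof of Theorem 4.6

For an $L$-smooth function $\Psi$ and any vector $a$, the standard descent inequality is
$$\Psi(w-a/L)\le\Psi(w)-\frac1{2L}\|\nabla\Psi(w)\|^2+\frac1{2L}\|a-\nabla\Psi(w)\|^2.\tag{13}$$

**Robustness.** We recall the argument of Allouah et al. (2023b). For any $(f,\tilde\kappa)$-robust aggregator, summing (13) with $\Psi=F_S$ gives
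$$(1-\tilde\kappa B_S^2)\,\frac1T\sum_{t<T}\|\nabla F_S(w_t)\|^2\le\frac{2L(F_S(w_0)-\inf F_S)}T+\tilde\kappa G_S^2.$$
So ByzGD with a uniformly random output iterate is an $(f,\tilde\kappa)$-robust method. For PA, take $\tilde\kappa=(1+\xi)\kappa$.

**Accuracy.** Without attack, Theorem 3.2, inequality (2) and Assumption 4.2 give
$$\|\mathrm{PA}(X(w_t))-\nabla F(w_t)\|\le D_\kappa(X(w_t))\le D_*+\rho\|\nabla F(w_t)\|.$$
By (10) and (13),
$$F(w_{t+1})\le F(w_t)-\frac{1-\rho}{2L}\Big(\|\nabla F(w_t)\|^2-\frac{D_*^2}{(1-\rho)^2}\Big).\tag{14}$$
Summing over $t$ proves the first bound.

Under Assumption 4.3, let $e_t=F(w_t)-F^*-\frac{D_*^2}{2\mu(1-\rho)^2}$. Then (14) gives $e_{t+1}\le(1-(1-\rho)\mu/L)\,e_t$. Iterating and using $e_0\le\Delta_0$ proves the second bound. $\square$

### A.11. Proof of Corollary 4.7

**Upper bounds.** Assume $D<\infty$, since otherwise there is nothing to prove. Adding the same vector to every input does not change $D_\kappa$. Hence both aggregators have no-attack error at most $D$ at every iterate. Inequality (13) then gives (14) with $\rho=0$ and with $D$ in place of $D_*$.

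Both upper bounds follow as in Appendix A.10. The loss bound holds for every iterate, so it also holds in the limit for a uniformly random one. Robustness of both methods was shown in Appendix A.10.

**Lower bounds.** Take $Z=(z_1,\dots,z_n)\in\mathcal X$ and $F_i(w)=\frac\mu2\|w\|^2+\langle z_i,w\rangle$, with $\mu\in(0,L]$. This problem belongs to the class and satisfies Assumption 4.3. It also satisfies Assumption 4.2 with $B=0$, $w^*=0$ and $X(w^*)=Z$.

By Theorem 4.5, every $(f,\kappa)$-robust method has $\liminf_T\mathbb E\|\nabla F(\hat w_T)\|^2\ge D_\kappa^2(Z)$. Moreover, $F(w)-F^*=\|\nabla F(w)\|^2/(2\mu)$ on this problem. Taking the supremum over $Z\in\mathcal X$ proves both lower bounds. $\square$
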